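# A Short Proof of Mendelson's Bound for Kernel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson (2003) bounded the localized averages of the squared loss class of a kernel class by a function of the eigenvalues of the kernel. We derive this bound, with the constant 9 and at every scale, from the Cauchy–Schwarz inequality and the formula for the variance of a sample mean. The proof uses no symmetrization, no comparison or contraction theorem, and no peeling. We also prove his two-sided estimate for the kernel class itself without a concentration inequality.

## 1. Introduction

This note concerns least squares over the unit ball $H_K$ of a reproducing kernel Hilbert space, and the way its error is governed by the eigenvalues $(\lambda_j)$ of the operator

$$(T_Kf)(x)=\int K(x,y)f(y)\,d\mu(y)$$

on $L_2(\mu)$. Here $(\Omega,\mu)$ is a probability space and $K$ is a positive definite kernel with $\|K\|_\infty\le 1$.

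Let $T:\Omega\to[-1,1]$ be a target function, and let $h^*$ be a nearest point to $T$ in $H_K$, which is a compact convex subset of $L_2(\mu)$. The excess loss of $h\in H_K$ and the star-shaped hull of the loss class are

$$\ell_h=(h-T)^2-(h^*-T)^2,\qquad V=\{t\ell_h:\ 0\le t\le1,\ h\in H_K\}.$$

For independent $X_1,\dots,X_n$ with law $\mu$, write

$$(\mu_n-\mu)f=\frac1n\sum_{k=1}^nf(X_k)-\mathbb E_\mu f,\qquad \|\mu_n-\mu\|_G=\sup_{f\in G}|(\mu_n-\mu)f|,$$

where an empty supremum is $0$. The main result of Mendelson (2003, Theorems 1.3 and 4.2) controls this supremum on $V_r=\{f\in V:\mathbb E_\mu f=r\}$ by

$$\psi(r)=\Big(\sum_{j\ge1}\min\{r,\lambda_j\}\Big)^{1/2}.$$

We prove it in the following form.

**Theorem 1.1** *Let $\|K\|_\infty\le1$ and $|T|\le1$. For every $n\ge1$ and every $r>0$,*

$$\mathbb E\sup_{\{f\in V:\ \mathbb E_\mu f\le r\}}|(\mu_n-\mu)f|^2\le\frac{80}{n}\,\psi^2(r).$$

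*In particular, $\mathbb E\|\mu_n-\mu\|_{V_r}\le 9\,\psi(r)/\sqrt n$.*

The original statement is the last inequality, with an unspecified absolute constant, for $r\ge1/n$ and $0\le T\le 1$.

Mendelson's proof reduces the loss class to the base class. It symmetrizes, peels the class into shells, replaces random signs by Gaussian variables, and removes the loss with the Slepian–Fernique theorem. It ends with a second moment computation on an ellipsoid. The shortest route we know in the later literature uses the tools of Bartlett, Bousquet and Mendelson (2005) and Koltchinskii (2006). There, a rescaling can replace the peeling and the Ledoux–Talagrand contraction inequality replaces the Gaussian comparison. Symmetrization, contraction and the computation on the ellipsoid all remain.

The reduction to the base class is unnecessary. The excess loss is a product,

$$\ell_h=(h-h^*)(h+h^*-2T),$$

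and is therefore a *linear* combination of products of two features. Localizing the first factor alone, we apply the second moment computation directly to the loss class. This argument is specific to kernel classes and the squared loss, as is the theorem, whereas the comparison methods also cover other classes and losses.

The ingredients have earlier sources:

- The rescaling in Lemma 1.2 is Mendelson's ellipsoid.
- The convexity inequality (3.1) is standard (see Lee, Bartlett and Williamson, 1998).
- Bounding a linear class by Cauchy–Schwarz and a sum of variances is classical (see Koltchinskii, 2006, Section 2.5).
- The closest earlier work is the Hilbert space analysis of kernel methods by Zhang (2003), Caponnetto and De Vito (2007), and Lin, Guo and Zhou (2017). These authors control linear and quadratic empirical terms through weighted norms of vector and operator averages. Up to an equivalent choice of weights, (3.3) below is a coordinate form of their second moment estimates.

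Our contribution is the observation that, once the loss is factored, this one estimate yields the whole of Mendelson's theorem. No result of these papers is assumed.

Section 2 proves the two-sided estimate for the kernel class. Section 3 proves Theorem 1.1 and is independent of Section 2. Section 4 deduces a bound on the error of empirical minimization.

### 1.1 Preliminaries

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$. As in Mendelson (2003), the kernel class is described by a feature map $\Phi=(\Phi_j)_{j\ge1}$ satisfying

$$H_K=\{\langle\beta,\Phi(\cdot)\rangle:\|\beta\|\le1\},\qquad \|\Phi(x)\|^2=K(x,x)\le1,\qquad \mathbb E_\mu\langle\beta,\Phi\rangle^2=\sum_j\lambda_j\beta_j^2. \tag{1.1}$$

In Mercer's expansion, $\Phi_j=\sqrt{\lambda_j}\phi_j$, where $\phi_j$ are the eigenfunctions of $T_K$. More generally, for a measurable kernel whose Hilbert space is separable, one takes an orthonormal eigenbasis of $J^*J$, where $J$ is the natural map from that space to $L_2(\mu)$ and $JJ^*=T_K$. The largest eigenvalue is denoted by $\lambda_1$. All our classes are separable in the uniform norm, so the suprema below are measurable.

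Fix $r>0$, and define a rescaled feature map $\Psi=(\Psi_j)_{j\ge1}$ by

$$\Psi_j=\Phi_j/w_j,\qquad w_j=\max\{1,\lambda_j/r\}^{1/2}.$$

**Lemma 1.2** *We have $\|\Psi(x)\|\le1$ for all $x$, and $\mathbb E_\mu\|\Psi\|^2=\psi^2(r)$. If $\beta\in\ell_2$, $u=\langle\beta,\Phi\rangle$ and $a=(w_j\beta_j)_{j\ge1}$, then $u=\langle a,\Psi\rangle$ and*

$$\max\big\{\|\beta\|^2,\ r^{-1}\mathbb E_\mu u^2\big\}\le\|a\|^2\le\|\beta\|^2+r^{-1}\mathbb E_\mu u^2 .$$

**Proof.** We have $\Psi_j^2\le\Phi_j^2$, $\ \mathbb E_\mu\Psi_j^2=\lambda_j/w_j^2=\min\{r,\lambda_j\}$, and $a_j^2=\max\{\beta_j^2,\lambda_j\beta_j^2/r\}$. Sum over $j$ and use (1.1). ∎

## 2. Localized Averages of the Kernel Class

The next statement is Theorem 2.1 of Mendelson (2003), with explicit constants. His lower bound rests on Talagrand's concentration inequality. We use a fourth moment instead, as in Littlewood's classical proof of Khintchine's inequality in $L_1$. Let $(\varepsilon_k)$ be independent uniform signs, independent of the sample.

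**Theorem 2.1** *Let $\|K\|_\infty\le1$ and $H_r=\{h\in H_K:\mathbb E_\mu h^2\le r\}$. If $\lambda_1\ge1/n$ and $r\ge1/n$, then*

$$\frac12\,\psi(r)\le\frac1{\sqrt n}\,\mathbb E\sup_{h\in H_r}\Big|\sum_{k=1}^n\varepsilon_kh(X_k)\Big|\le\sqrt2\,\psi(r).$$

**Proof.** By Lemma 1.2,

$$\{\langle a,\Psi\rangle:\|a\|\le1\}\subset H_r\subset\{\langle a,\Psi\rangle:\|a\|\le\sqrt2\}.$$

The supremum therefore lies between $Z$ and $\sqrt2Z$, where $Z=\|\sum_k\varepsilon_k\Psi(X_k)\|$. Put $\sigma^2=\mathbb EZ^2=n\psi^2(r)$. The upper bound follows from $\mathbb EZ\le\sigma$.

For the lower bound, let $G_{kl}=\langle\Psi(X_k),\Psi(X_l)\rangle$, so that $G_{kk}\le1$ and $G_{kl}^2\le G_{kk}G_{ll}$. Expanding $Z^4=(\sum_{k,l}\varepsilon_k\varepsilon_lG_{kl})^2$ gives

$$\mathbb EZ^4=\sum_k\mathbb EG_{kk}^2+\sum_{k\ne l}\mathbb E\big(G_{kk}G_{ll}+2G_{kl}^2\big)\le\sigma^2+3\sigma^4\le4\sigma^4,$$

since $\sigma^2\ge n\min\{r,\lambda_1\}\ge1$. By Hölder's inequality, $\sigma^6=(\mathbb EZ^2)^3\le(\mathbb EZ)^2\,\mathbb EZ^4$. Hence $\mathbb EZ\ge\sigma/2$. ∎

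**Remark 2.2** The proof of the upper bound works for every bounded kernel and every $r>0$. The normalization $\|K\|_\infty\le1$ is implicit in Mendelson's lower bound, through his Corollary 2.4, and it cannot be dropped. Indeed, if $\mu(A)=p$ and $K(x,y)=p^{-1}1_A(x)1_A(y)$, then $\lambda_1=\psi(1)=1$, while the middle term at $r=1$ is at most $\sqrt{np}$.

## 3. Localized Averages of the Loss Class

We now factor the loss, expand each factor in features, and apply Cauchy–Schwarz to the product.

**Proof of Theorem 1.1.** Let $h\in H_K$. Since $H_K$ is convex, the function $s\mapsto\mathbb E_\mu(h^*+s(h-h^*)-T)^2$ on $[0,1]$ is minimal at $0$. Its derivative there, $2\,\mathbb E_\mu(h-h^*)(h^*-T)$, is thus nonnegative, and

$$\mathbb E_\mu\ell_h=\mathbb E_\mu(h-h^*)^2+2\,\mathbb E_\mu(h-h^*)(h^*-T)\ge\mathbb E_\mu(h-h^*)^2. \tag{3.1}$$

Let $f=t\ell_h$, where $0\le t\le1$ and $t^2\,\mathbb E_\mu\ell_h\le r$. Every $f\in V$ with $\mathbb E_\mu f\le r$ is of this form, because $t^2\le t$. Write

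$$f=uv,\qquad u=t(h-h^*),\qquad v=h+h^*-2T.$$

We have $u\in2H_K$, and $\mathbb E_\mu u^2\le r$ by (3.1). Lemma 1.2 gives

$$u=\sum_{i\ge1}a_i\Psi_i,\qquad\sum_{i\ge1} a_i^2\le4+1=5.$$

Adjoin the target as one more feature, $\Phi_0=T$. Since $h+h^*\in2H_K$,

$$v=\sum_{j\ge0}b_j\Phi_j,\qquad\sum_{j\ge0}b_j^2\le4+4=8,\qquad\sum_{j\ge0}\Phi_j^2\le2.$$

Thus $f=\sum_{i,j}a_ib_j\Psi_i\Phi_j$. This series may be integrated term by term, since the sum of the absolute values of its terms is at most $\sqrt{80}$ at every point. By Cauchy–Schwarz,

$$|(\mu_n-\mu)f|^2\le40\,S,\qquad\text{where}\quad S=\sum_{i\ge1,\ j\ge0}\big|(\mu_n-\mu)(\Psi_i\Phi_j)\big|^2. \tag{3.2}$$

The random variable $S$ does not depend on $f$. Since $\mathbb E|(\mu_n-\mu)g|^2=\operatorname{var}(g)/n\le\mathbb E_\mu g^2/n$ for any $g\in L_2(\mu)$,

$$\mathbb ES\le\frac1n\,\mathbb E_\mu\Big[\sum_{i\ge1}\Psi_i^2\sum_{j\ge0}\Phi_j^2\Big]\le\frac2n\,\psi^2(r). \tag{3.3}$$

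Together, (3.2) and (3.3) prove the first assertion. The second follows from Jensen's inequality and $\sqrt{80}<9$. ∎

**Remark 3.1** Only pairwise independence of the sample was used. Noisy labels in $[-1,1]$ are also covered: apply the theorem on $\Omega\times[-1,1]$, with $T(x,y)=y$ and with features depending only on $x$.

## 4. Estimating the Error

Mendelson obtains exponential tail bounds for the empirical minimizer by inserting his estimate into a general theorem of Bartlett and Mendelson (Theorem 1.2 in his paper). Theorem 1.1 can be used there unchanged. A bound in expectation follows directly from (3.2).

**Corollary 4.1** *In the setting of Theorem 1.1, let $\hat h\in H_K$ be a measurably chosen minimizer of $\sum_k(h-T)^2(X_k)$. For every $r>0$,*

$$\mathbb E\big[\mathbb E_\mu\ell_{\hat h}\big]\le r+\frac{80\,\psi^2(r)}{nr}.$$

*In particular, the expected excess loss is at most $81r$ whenever $\psi(r)\le r\sqrt n$.*

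**Proof.** Fix the sample and put $s=\mathbb E_\mu\ell_{\hat h}$. If $s>r$, then (3.2) applies to $f=t\ell_{\hat h}$ with $t=\sqrt{r/s}$. This function has mean $\sqrt{rs}$ and a nonpositive empirical mean, so $rs\le40S$. In all cases, therefore, $s\le r+40S/r$. Take expectations and use (3.3). ∎
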